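# Minimax Limits of Inferring the Strength of Herding from Ratings under Misbehavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Zhong, Lian, Wang and Chen model herding in product ratings, infer its strength by maximum likelihood, and report from simulations that this inference withstands fake ratings. We determine how far such robustness can go. We consider one product with $N$ ratings in their constant-strength linear model, where every rating level has positive probability. At most $k$ ratings are fake, and the estimator knows $k$ and the levels that fake ratings may use. Under moderate herding (strength below $1/2$ for the unweighted average), we find the minimax squared error, with its exact constant, whenever it tends to zero. The constant is the same whether the attacker watches the ratings or fixes all fakes in advance. Consistent inference is possible exactly when $k=o(N)$ if at least two levels cannot be faked, and exactly when $k=o(\sqrt N)$ otherwise. A closed-form estimator attains these limits, whereas maximum likelihood can fail as soon as $k/\ln N\to\infty$. Under strong herding, with all levels open to fakes, the two attackers differ, and we find the threshold exponent of each.

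## 1 Introduction

A user who rates a product has usually seen its earlier ratings and tends to follow them. Xie et al. [1] model each rating as a mixture of the displayed opinion, with weight $\gamma$, and the ground-truth opinion. They use the herding strength $\gamma$ to choose how much weight a platform should give to recent ratings. They infer it by maximum likelihood estimation (MLE), obtaining averages of $0.366$ on Amazon and $0.416$ on TripAdvisor. A simulation with 50 fake ratings leads them to regard the inference as robust.

Herding is visible only while the display differs from the ground truth, so the evidence about $\gamma$ is scarce. Two informal examples, both with the unweighted average, show how fake ratings interact with it.

**Example 1 (Cancelling the herd).** If the display is off by $n^{-1/2}$ after $n$ ratings, herding shifts the next rating's distribution by about $\gamma n^{-1/2}$. An attacker who watches the display can cancel all these shifts with about $\sqrt N$ fakes. The attacker of [1] cannot do this, since its positions are fixed in advance.

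**Example 2 (Flooding).** An attacker who submits the first $k$ ratings, all with five stars, suppresses the early fluctuations of every level. However, the display then relaxes like $(k/n)^{1-\gamma}$, which reveals $\gamma$. Hiding this trail costs further fakes.

We ask three questions: *(1) How accurately can any estimator infer $\gamma$ when $k$ ratings may be fake? (2) Does the attacker gain by watching the ratings? (3) How close is the MLE to the limit?* Our contributions, for the model of Section 2, are as follows.

- Under moderate herding, we characterize when the minimax squared error tends to zero and find its exact asymptotics in that case. The lower bound uses only attacks fixed in advance. The matching estimator tolerates attackers who watch the ratings.
- In the same regime, this error is proportional to the convergence speed metric of [1].
- Also in this regime, we construct an attack of the type considered in [1] that makes the MLE inconsistent with slightly more than $\ln N$ fakes. With three or more levels, our estimator tolerates any $o(N)$ fakes of one known value.
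- Under strong herding, with all levels open to fakes, we find different thresholds for the two attackers. For the unweighted average and strengths in $[\gamma_0,\gamma_1]\subset(1/2,1)$, the threshold exponents are $1/2$ and $2\gamma_0/(1+2\gamma_0)$.

Section 2 gives the model, Section 3 the minimax results, and Section 4 the estimators. Section 5 covers earlier work and Section 6 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Rating Under Herding Effects

Ratings $R_1,\dots,R_N$ take values in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. Let $e_m$ be the $m$-th unit vector. For a fixed recency exponent $c\ge0$, the platform displays
$$\beta_n=\frac{\sum_{i\le n}i^c\,e_{R_i}}{\sum_{i\le n}i^c}.$$
The case $c=0$ is the unweighted average. An honest user in slot $n$ draws a rating from
$$p_n=\gamma\beta_{n-1}+(1-\gamma)\alpha,$$
where $\alpha$ is the ground-truth opinion and $\beta_0=\alpha$. This is the model fitted in [1], where $\gamma$ is called the effective strength of herding. We write
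$$b=c+1,\qquad \lambda=1-\gamma,\qquad \nu=b\lambda,\qquad d=M-1 .$$

**Assumption 1.** The vector $\alpha$ lies in a fixed nonempty compact set $\mathcal A$ of strictly positive probability vectors, and $\gamma\in[\gamma_0,\gamma_1]$ for fixed $0\le\gamma_0<\gamma_1<1$.

Assumption 1 holds throughout. Herding is *moderate* if $\nu>1/2$ on the whole interval, and *strong* if $\nu<1/2$ on the whole interval. For $c=0$, moderate means $\gamma_1<1/2$. Both platform averages reported in [1] lie in the moderate range.

### 2.2 Rating Under Misbehavior

Fix a nonempty set $F\subseteq\mathcal M$ of levels that can be faked, and a budget $k=k(N)$ with $1\le k\le N$.

**Definition 1.** An attack fills at most $k$ of the $N$ slots with values in $F$ and leaves the others to honest users. Fake ratings enter the display like all others. A *scheduled* attack fixes its slots and values in advance. An *adaptive* attack decides on each slot after seeing all earlier ratings, and may randomize. Both may depend on $\alpha$ and $\gamma$.

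For $F=\{\tilde m\}$, scheduled attacks are the $(k,\tilde m,\mathcal I)$-misbehavior of [1], with $k$ as an upper bound. We call $G=\mathcal M\setminus F$ the set of *clean* levels and put $g=\max\{|G|-1,0\}$.

An estimator sees the ratings in order. It knows $c$, $k$, $F$ and the parameter range, but it is not told $\alpha$ or which ratings are fake. Define
$$\mathcal R^{\rm sch}_N=\inf_{\hat\gamma}\ \sup_{\alpha,\gamma}\ \sup_{\text{scheduled attacks}}\mathbb E(\hat\gamma-\gamma)^2 ,$$
and define $\mathcal R^{\rm ad}_N\ge\mathcal R^{\rm sch}_N$ likewise for adaptive attacks. All limits are as $N\to\infty$.

## 3 Theoretical Analysis and Implications

### 3.1 Minimax Error Under Moderate Herding

Let $\nu_0=b(1-\gamma_0)$, $\mu_0=\min\{\nu_0,1\}$ and $T=\min\{k^2,N\}$. The information that survives an attack is measured by
$$I=d\ln\frac NT+\frac{g}{\mu_0}\ln\frac Tk .$$

**Theorem 1.** *Suppose herding is moderate. If $I\to\infty$, then*
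$$\mathcal R^{\rm sch}_N\sim\mathcal R^{\rm ad}_N\sim\frac{2\nu_0-1}{b^2\,I}. \tag{1}$$
*Along any subsequence on which $I$ is bounded, both risks are bounded away from zero. The lower bounds hold even if $\alpha$ is known.*

The formula divides the ratings into three periods. Up to time $T(k/T)^{1/\mu_0}$, the attacker can flood the product and still afford to hide the trail. From then until $T$, only the $g$ contrasts among clean levels are informative. After $T$, all $d$ directions are informative. To first order, watching the ratings gains the attacker nothing.

If $g\ge1$, then $\ln(N/k)\le I\le2d\ln(N/k)$. If $g=0$, then $I=d\ln(N/T)$. This gives the exact tolerance to fake ratings.

**Corollary 1.** *Suppose herding is moderate, and consider either type of attack. With at least two clean levels, the risk tends to zero if and only if $k=o(N)$. With at most one, it tends to zero if and only if $k=o(\sqrt N)$.*

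Theorem 1 also shows a cost of faster aggregation. Put $a_n=n^c/\sum_{i\le n}i^c$. The speed metric of [1, Theorem 3] is
$$\phi_N=2\Big/\sum_{i\le N}a_i^2\prod_{j=i+1}^N(1-\lambda a_j)^2 .$$
By (2) below, $\phi_N\sim2N(2\nu-1)/b^2$. Hence the risk (1) is asymptotic to $\phi_N/(2NI)$, with $\phi_N$ evaluated at $\gamma_0$. When $k=N^{o(1)}$ we have $I\sim d\ln N$. A change of $c$ within the moderate regime then multiplies the convergence speed and the inference risk by the same factor.

### 3.2 Thresholds Under Strong Herding

The equivalence of the two attackers does not extend to strong herding.

**Theorem 2.** *Suppose herding is strong, $F=\mathcal M$, and $k=\lfloor N^\kappa\rfloor$ with $0\le\kappa\le1$. Let $\kappa^*=(2-2\nu_0)/(3-2\nu_0)$.*

1. *The risk $\mathcal R^{\rm ad}_N$ tends to zero if $\kappa<1/2$, and is bounded away from zero if $\kappa>1/2$.*
2. *The risk $\mathcal R^{\rm sch}_N$ tends to zero if $\kappa<\kappa^*$, and is bounded away from zero if $\kappa>\kappa^*$.*

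The exponent $\kappa^*$ lies strictly between $1/2$ and $2/3$. Strong herding makes early fluctuations persist. An adaptive attacker removes them while they are cheap to remove. A scheduled attacker has to dilute them and then disguise what remains.

## 4 Inferring Model Parameters

### 4.1 Fragility of the MLE

The MLE of [1, Problem 2] is any global maximizer $(\hat\gamma_{\rm ML},\hat\alpha_{\rm ML})$ of
$$\sum_{n=2}^N\ln\big(s\,\beta_{n-1,R_n}+(1-s)\alpha'_{R_n}\big)$$
over $s\in[0,1]$ and probability vectors $\alpha'$.

**Theorem 3.** *Fix a strictly positive $\alpha$ and a strength $\gamma$ with $\nu>1/2$. Let the first $k$ ratings be fakes of one value $\tilde m$, and let the others be honest. If $k/\ln N\to\infty$ and $k/N\to0$, then there is a constant $\delta>0$ such that $\mathbb P[\hat\gamma_{\rm ML}\ge\gamma+\delta]\to1$.*

Theorem 3 does not contradict the simulation in [1], which uses $\gamma=0.8$ and $c=0$. It shows that the conclusion drawn there does not carry over, asymptotically, to the average strengths measured on real data.

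### 4.2 An Optimal Estimator

Our estimator first looks for the trail of a flood. If it finds one, it reads $\gamma$ from the decay. Otherwise it measures how much the display wanders in the informative periods and directions.

Write $|\cdot|$ for the Euclidean norm and $v(G)=\sum_{m\in G}v_m$. Let $n_1=T(k/T)^{1/\mu_0}$ if $g\ge1$, and $n_1=T$ if $g=0$. Put
$$t=\lceil\min\{k^2,N/8\}\rceil,\quad H=e^{\sqrt I},\quad t_1=\lceil Hn_1\rceil,\quad t_2=\min\{\lceil HT\rceil,N\}.$$

**Branch 1.** If $|\beta_{2t}-\beta_t|\ge Ik/T$, set
$$\hat\gamma=1+\frac1b\log_2\frac{|\beta_{4t}-\beta_{2t}|}{|\beta_{2t}-\beta_t|}.$$

**Branch 2.** Otherwise set $\hat\gamma=1-\frac1{2b}-\frac{bS}{2\hat V}$, where $S=\sum_{t_1<n\le t_2}\frac gn+\sum_{t_2<n\le N}\frac dn$ and
$$\hat V=\sum_{t_1<n\le t_2}\sum_{m\in G}\frac1{\beta_{N,m}}\Big(\beta_{n-1,m}-\beta_{n-1}(G)\frac{\beta_{N,m}}{\beta_N(G)}\Big)^2+\sum_{t_2<n\le N}\sum_{m\in\mathcal M}\frac{(\beta_{n-1,m}-\beta_{N,m})^2}{\beta_{N,m}} .$$

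In both branches, clip the result to $[\gamma_0,\gamma_1]$, and output $\gamma_0$ if it is undefined.

**Theorem 4.** *Suppose herding is moderate and $I\to\infty$. Uniformly over $\alpha$, $\gamma$ and adaptive attacks,*
$$\mathbb E(\hat\gamma-\gamma)^2\le(1+o(1))\,\frac{2\nu-1}{b^2I}.$$

Since $\nu\le\nu_0$, this is the upper bound in Theorem 1. The estimator takes $O(MN)$ arithmetic operations.

## 5 Related Work

The model, the misbehavior, the speed metric and the MLE are due to Xie et al. [1]. Knyazev and Oosterhuis [2] study a simplified version and propose estimating its strength by splitting users into separate groups. Lederrey and West [3] measure herding through natural experiments. Xie and Lui [4] and Golrezaei et al. [5] study the effect of fake users on product scores and rankings.

The closest statistical work is that of Bercu and Laulin [6], who estimate the memory parameter of the elephant random walk. That process corresponds to $M=2$, $c=0$, known $\alpha=(1/2,1/2)$ and no fakes. For $M=2$, $c=0$ and bounded $k$, our bound reduces to their asymptotic variance $(1-2\gamma)/\ln N$. The change of behavior at $\nu=1/2$ is the familiar transition of urn models [7]. Blanc and Valiant [8] prove an equivalence of adaptive and oblivious corruption for independent samples. Their result does not cover feedback or give exact constants. We know of no earlier minimax bound for the strength of herding under fake ratings.

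Several tools are borrowed. Corrupting two models toward a common law is a standard argument in robust statistics [9]. Our main lower bound is a van Trees inequality [10] with a data-dependent direction, in the spirit of [11]. Branch 1 uses the ratio behind Aitken's extrapolation. Branch 2 adapts the moment estimator for an Ornstein–Uhlenbeck drift.

## 6 Conclusion

Under moderate herding, we found the exact asymptotic cost of fake ratings for inferring the strength of herding. A schedule fixed in advance imposes the full cost, a closed-form estimator pays no more, and the MLE can fail with far fewer fakes. Under strong herding, with all levels open to fakes, watching the ratings lowers the attacker's threshold polynomially. The results concern one product with known $k$ and $F$. They do not cover $\nu=1/2$ or the pooling of many products.

## Appendix: Technical Proofs

### Preliminaries

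Constants may depend on $M$, $c$, the parameter range and auxiliary fixed numbers. They do not depend on $N$, $k$ or the attack. We write $X=O_L(r)$ if $\|X\|_{L^p}\le C_pr$ for every finite $p$. For martingale differences $D_i$ and $p\ge2$, we use Burkholder's inequality in the form $\|\sum D_i\|_{L^p}\le C_p(\sum\|D_i\|_{L^p}^2)^{1/2}$.

Since $na_n=b+O(1/n)$ and $\sup_{n\ge2}a_n<1$,
$$\Pi_{i,n}:=\prod_{j=i+1}^n(1-\lambda a_j)=(i/n)^\nu e^{O(1/i)},\qquad 1\le i\le n. \tag{2}$$

Let $\iota_n$ indicate that slot $n$ is fake. The history $\mathcal F_{n-1}$ includes the attacker's decision on slot $n$. Thus $\xi_n=(1-\iota_n)(e_{R_n}-p_n)$ is a martingale difference. The error $z_n=\beta_n-\alpha$ satisfies $z_n=(1-\lambda a_n)z_{n-1}+a_n(e_{R_n}-p_n)$. Hence $z_n=x_n+f_n$, where
$$x_n=\sum_{i\le n}\Pi_{i,n}a_i\xi_i,\qquad f_n=\sum_{i\le n}\Pi_{i,n}a_i\iota_i(e_{R_i}-p_i).$$
With $W_n=n^{-\nu}\sum_{i\le n}\iota_i\,i^{\nu-1}$, we have
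$$|f_n|\le CW_n,\qquad\text{and}\qquad W_n\le C|f_n|\ \text{ if }G\ne\emptyset. \tag{3}$$
The second bound holds because every fake has $(e_{R_i}-p_i)(G)\le-\lambda\alpha(G)$.

For $4t\le N$, put $E_1=z_{2t}-2^{-\nu}z_t$ and $E_2=z_{4t}-2^{-\nu}z_{2t}$. Unrolling the recursion and using (2) gives $E_1,E_2=O_L(t^{-1/2}+k/t)$. Moreover,
$$\beta_{2t}-\beta_t=-(1-2^{-\nu})z_t+E_1,\qquad \beta_{4t}-\beta_{2t}=2^{-\nu}(\beta_{2t}-\beta_t)+E_2-E_1. \tag{4}$$

Let $\langle u,v\rangle_\alpha=\sum_mu_mv_m/\alpha_m$, with norm $\|\cdot\|_\alpha$. Let $\mathsf P$ be the orthogonal projection, for this inner product, onto the $g$-dimensional space of sum-zero vectors supported on $G$. For $m\in G$ we have $(\mathsf Pv)_m=v_m-\alpha_mv(G)/\alpha(G)$. In particular, $\mathsf P\alpha=0$, and $\mathsf Pe_m=0$ for $m\in F$.

If $R$ has law $q$ and $v$ has sum zero, direct calculation gives
$$\operatorname{Var}\langle v,e_R\rangle_\alpha=\|v\|_\alpha^2\,\big(1+O(|q-\alpha|)\big). \tag{5}$$
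Summing over orthonormal bases shows that $\mathbb E\|e_R-q\|_\alpha^2$ and $\mathbb E\|\mathsf P(e_R-q)\|_\alpha^2$ equal $d$ and $g$, respectively, up to $O(|q-\alpha|)$.

**Lemma 1.** *Let $\nu=b\lambda>1/2$. Suppose $X_s=O_L(s^{-1/2})$ for some $s\ge1$, and*
$$X_n=(1-\lambda_na_n)X_{n-1}+a_n\zeta_n\qquad(n>s),$$
*where $\lambda_n\in[\lambda,1]$ is predictable and the $\zeta_n$ are bounded martingale differences. Then $X_n=O_L(n^{-1/2})$, and*
$$\begin{aligned}n\|X_n\|_\alpha^2-(n-1)\|X_{n-1}\|_\alpha^2={}&\big(1-2b\lambda_n+O(1/n)\big)\|X_{n-1}\|_\alpha^2\\&+2na_n(1-\lambda_na_n)\langle X_{n-1},\zeta_n\rangle_\alpha+na_n^2\|\zeta_n\|_\alpha^2 .\end{aligned} \tag{6}$$
*If also $\mathbb E\|\zeta_n\|_\alpha^2\le D+r_n$ for $s<n\le s'$, with $D$ fixed, $r_n\ge0$ and $\sum r_n/n=O(1)$, then*
$$\sum_{s<n\le s'}\mathbb E\|X_{n-1}\|_\alpha^2\le\frac{b^2D}{2\nu-1}\ln\frac{s'}s+O(1). \tag{7}$$

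*Proof.* For an integer $j\ge1$, Taylor expansion gives
$$\mathbb E|X_n|^{2j}\le(1-\lambda a_n)^{2j}\mathbb E|X_{n-1}|^{2j}+Cn^{-2}\mathbb E|X_{n-1}|^{2j-2}+Cn^{-2j}.$$
By induction on $j$, the last two terms are $O(n^{-j-1})$. Unrolling with (2) gives $\mathbb E|X_n|^{2j}=O(n^{-j})$, because $2j\nu>j$. Expanding the square gives (6). Summing its expectation gives (7). ∎

### Proof of Theorem 1

The upper bound is Theorem 4, proved below. For the lower bound, fix $\alpha\in\mathcal A$. If $F=\mathcal M$, forbid the attacker one level, which leaves $g=0$. We may thus assume $r:=|F|\le d$ and $g=d-r$. The vectors $e_m-\alpha$, $m\in F$, then form a basis of the sum-zero vectors annihilated by $\mathsf P$.

Fix $\gamma'\in(\gamma_0,\gamma_1]$, put $\nu'=b(1-\gamma')$, and fix $\rho\in(1/2,\min\{\nu',1\})$. We show that, for all large $k$,
$$\mathcal R^{\rm sch}_N\ge\Big(\frac{b^2}{2\nu'-1}\Big[d\ln\frac NT+\frac g\rho\ln\frac Tk\Big]+C\Big)^{-1}-\frac2k. \tag{8}$$

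**Step 1: a random schedule.** Set
$$n_0=\Big\lfloor T\Big(\frac{(1-\rho)k}{2T}\Big)^{1/\rho}\Big\rfloor,\qquad h_n=\min\{1,(n_0/n)^\rho\}.$$
Since $T\le k^2$ and $1/2<\rho<1$, we have $n_0\to\infty$ as $k\to\infty$. Also $h_T\asymp k/T$ and $\sum_{n\le T}h_n\le k/2$.

Let $\delta>0$ be a small constant. Split $(n_0,T]$ into consecutive blocks. A block $B$ starting at slot $s$ has length $\lceil\delta s(s/T)^{\rho-1/2}\rceil$, except that the last block is cut at $T$. Put $\theta_B=|B|/s$.

Draw $\gamma$ from a density $\pi$ on $[\gamma_0,\gamma']$. Independently, draw variables $U_{B,m}$, for all blocks $B$ and $m\in F$, from a density $\psi$ on $[1,2]$. We take both densities to be squared cosines. They vanish at their endpoints and have finite Fisher informations $J_\pi$ and $J_\psi$.

Put $u_{n,m}=1/r$ for $n\le n_0$, and $u_{n,m}=(h_n-\delta h_sU_{B,m})/r$ for $n\in B$. Let $v_n=\sum_{i\le n}i^cu_i/\sum_{i\le n}i^c$ and $v_0=0$. Define a target law and a target display, neither depending on $\gamma$:
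$$\bar q_n=\alpha+\sum_{m\in F}u_{n,m}(e_m-\alpha),\qquad \bar\beta_n=\alpha+\sum_{m\in F}v_{n,m}(e_m-\alpha).$$

For $n_0<n\le T$, the bound $u_{i,m}\le(n_0/i)^\rho/r$ gives
$$v_{n-1,m}\le\Big(\frac b{b-\rho}+o(1)\Big)\frac{h_n}r\qquad(k\to\infty).$$
We also have $u_{n,m}\ge(1-4\delta)h_n/r$. Since $\rho<\nu'$ means $\gamma'b/(b-\rho)<1$, it follows that $u_{n,m}\ge\gamma v_{n-1,m}$ for small $\delta$ and large $k$.

Given $(\gamma,U)$, label the slots $n\le T$ independently, before any rating arrives. Slot $n$ is honest with probability
$$\omega_n=\frac{1-u_n(F)}{1-\gamma v_{n-1}(F)},$$
and is a fake of value $m$ with probability $u_{n,m}-\omega_n\gamma v_{n-1,m}$. These numbers are nonnegative and sum to one. We have $\omega_n=0$ for $n\le n_0$, and $\omega_n\ge\delta$ afterwards. Slots after $T$ are honest.

Slot $n$ is fake with probability at most $h_n$. By Chebyshev's inequality, the budget is exceeded with probability at most $2/k$. For estimators with values in $[0,1]$, it therefore suffices to bound the Bayes risk below by the first term of (8).

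Put $X_n=\beta_n-\bar\beta_n$ and $\gamma_n^*=\omega_n\gamma$. Given $(\gamma,U)$ and the earlier ratings, $R_n$ has law
$$q_n=\bar q_n+\gamma^*_nX_{n-1}\quad(n\le T),\qquad q_n=p_n\quad(n>T).$$
For $n>n_0$, its entries are bounded below. Up to time $T$,
$$X_n=(1-(1-\gamma^*_n)a_n)X_{n-1}+a_n(e_{R_n}-q_n),$$
so Lemma 1 gives $X_n=O_L(n^{-1/2})$.

**Step 2: an information inequality.** The joint density of $(\gamma,U,R)$ is $L=\pi(\gamma)\prod\psi(U_{B,m})\prod_nq_{n,R_n}$. For each block, let $Z_B\in\mathbb R^F$ be a continuous function of $\gamma$ and of the variables $U$ and ratings that precede $B$. With the ratings held fixed, define
$$\mathcal D=\partial_\gamma+\sum_{B,m}Z_{B,m}\,\partial_{U_{B,m}} .$$
Since $Z_B$ does not depend on $U_B$, integration by parts gives $\mathbb E[(\hat\gamma-\gamma)\,\mathcal D\ln L]=1$ for every estimator.

Reveal $\gamma$ first and the ratings in order, revealing each $U_B$ just before its block. The terms of $\mathcal D\ln L$ are then martingale differences, and slots $n\le n_0$ contribute zero. The Cauchy–Schwarz inequality yields
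$$\frac1{\mathbb E(\hat\gamma-\gamma)^2}\le J_\pi+J_\psi\sum_B\mathbb E|Z_B|^2+\sum_{n>n_0}\mathbb E\sum_m\frac{(\mathcal Dq_{n,m})^2}{q_{n,m}}. \tag{9}$$

**Step 3: the direction.** We choose $Z_B$ to cancel the effect of $\gamma$ outside the range of $\mathsf P$. This direction depends on past ratings, although the attack does not.

Write $X^\perp=X-\mathsf PX$ and $A_n=\mathcal D\bar\beta_n$. For $n\in B$,
$$\mathcal D\bar q_n=-\frac{\delta h_s}r\sum_{m\in F}Z_{B,m}(e_m-\alpha).$$
We can thus define $Z_B$, block by block, by requiring
$$\mathcal D\bar q_n=K_B:=\gamma A_{s-1}-X^\perp_{s-1}.$$
This choice is admissible in Step 2, and $|Z_B|\le C|K_B|/h_s$.

We have $A_{n_0}=0$, and $A_n=(1-a_n)A_{n-1}+a_nK_B$ on $B$. Put $s'=s+|B|$ and $\bar a=1-\prod_{n\in B}(1-a_n)=b\theta_B(1+O(\theta_B))$. Then
$$A_{s'-1}=(1-\lambda\bar a)A_{s-1}-\bar aX^\perp_{s-1}.$$
For small $\delta$ and large $k$, we have $\lambda\bar a\ge\rho\theta_B$. If $\|A_{s-1}\|_{L^p}\le C's^{-1/2}$ with $C'$ large enough, it follows that
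$$\|A_{s'-1}\|_{L^p}\le\big(C'(1-\rho\theta_B)+C_p\theta_B\big)s^{-1/2}\le C'(1-\theta_B/2)s^{-1/2}\le C'(s')^{-1/2}.$$
By induction, $A_n$ and $K_B$ are $O_L(n^{-1/2})$ for $n\in B$.

**Step 4: bounding (9).** Since $h_T\asymp k/T\ge T^{-1/2}$,
$$\mathbb E|Z_B|^2\le\frac C{sh_s^2}\le C(s/T)^{2\rho-1}.$$
At most $C(T/s)^{\rho-1/2}$ blocks start in $[s,2s)$. Summing over dyadic ranges gives $\sum_B\mathbb E|Z_B|^2=O(1)$.

For $n\in B$, we have $\mathcal DX_{n-1}=-A_{n-1}$, and hence
$$\begin{aligned}\mathcal Dq_n={}&\mathsf PX_{n-1}+(X^\perp_{n-1}-X^\perp_{s-1})-\gamma(A_{n-1}-A_{s-1})\\&+(\gamma-\gamma^*_n)A_{n-1}+(\mathcal D\gamma^*_n-1)X_{n-1}.\end{aligned}$$
By their recursions, the two within-block differences are $O_L(\sqrt{\theta_B/n})$. The formula for $\omega_n$ gives
$$\gamma-\gamma^*_n=O(h_n),\qquad \mathcal D\gamma^*_n-1=O(h_n+|K_B|+|A_{n-1}|).$$
Also $|q_n-\alpha|\le Ch_n+|X_{n-1}|$. Slot $n$ therefore contributes at most
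$$\mathbb E\|\mathsf PX_{n-1}\|_\alpha^2+\frac Cn\big(\sqrt{\theta_B}+h_n+n^{-1/2}\big)$$
to (9). The second terms sum to $O(1)$, because $\theta_B\le\delta(s/T)^{\rho-1/2}+1/s$. By (5) and (7), applied given $\gamma$, the first terms sum to at most $\frac{b^2g}{2\nu'-1}\ln(T/n_0)+O(1)$.

If $T<N$, then $T=k^2$, so $z_T=X_T+O(h_T)=O_L(T^{-1/2})$. For $n>T$ we have $\mathcal Dq_n=z_{n-1}$. By Lemma 1, these slots contribute at most $\frac{b^2d}{2\nu'-1}\ln(N/T)+O(1)$. Since $\ln(T/n_0)=\rho^{-1}\ln(T/k)+O(1)$, this proves (8).

**Step 5: conclusion.** If $I$ is bounded along a subsequence, then $k\to\infty$ along it, and (8) is bounded away from zero.

Now let $I\to\infty$. For those $N$ with $k\ge I^2$, use (8), in which $2/k=o(1/I)$. For the others, $\ln k=O(\ln\ln N)$, so $I\sim d\ln N$. There we use no attack and $\mathcal D=\partial_\gamma$. Step 2 and Lemma 1 bound the reciprocal of the Bayes risk by $\frac{b^2d}{2\nu'-1}\ln N+O(1)$. Letting $\gamma'\downarrow\gamma_0$ and $\rho\uparrow\mu_0$ gives (1). ∎

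### Proof of Theorem 2

**Upper bounds.** Use the clipped formula of Branch 1 with $t=\lfloor N/4\rfloor$. By (4), it suffices to show that $|z_t|/(N^{-1/2}+k/N)\to\infty$ in probability, uniformly over parameters and attacks.

Let $s=\lceil k^2\ln N\rceil$ for adaptive attacks and $s=\lceil k\ln N\rceil$ for scheduled attacks. Then $k/s\to0$ and $s/N\to0$. We unroll the recursion for $z_n$ from $s$ to $t$.

Under a scheduled attack, a fake slot acts by $z_n=(1-a_n)z_{n-1}+a_n(e_{R_n}-\alpha)$, which has deterministic coefficients and forcing. These slots change each product $\Pi_{i,t}$, $i\ge s$, by a factor $1-O(k/s)$. Under an adaptive attack, the fakes after $s$ contribute $O(ks^{\nu-1}N^{-\nu})$. In both cases the first coordinate of $z_t$ has the form
$$z_{t,1}=Y+\sum_{s<i\le t}w_i\xi_{i,1}+o(\sigma).$$
Here $Y$ is $\mathcal F_s$-measurable, the coefficients $w_i\asymp i^{\nu-1}N^{-\nu}$ are deterministic, and
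$$\sigma^2=\alpha_1(1-\alpha_1)\sum_{s<i\le t}w_i^2\asymp N^{-1}(N/s)^{1-2\nu}.$$

We use the Heyde–Brown inequality in the form given in [12]. For real martingale differences $D_i$, the Kolmogorov distance between $\sum D_i$ and a standard normal variable is at most
$$C\Big(\sum\mathbb ED_i^4+\mathbb E\Big|\sum\mathbb E[D_i^2\mid\mathcal F_{i-1}]-1\Big|^2\Big)^{1/5}.$$
Apply it, given $\mathcal F_s$, to $D_i=w_i\xi_{i,1}/\sigma=O(s^{-1/2})$. By (2) and (3), $\|z_n\|_{L^2}\le C(k/s)^\nu\to0$ for $n\ge s$. Fake slots remove only $O(k/s)$ of the variance. Both terms in the bound thus tend to zero in expectation. Hence $\mathbb P[|z_{t,1}|\le\eta\sigma]\le C\eta+o(1)$ for every $\eta>0$.

Finally, $\sigma\ge C^{-1}N^{-1/2}(N/s)^{1/2-\nu_0}$. This is of larger order than $N^{-1/2}+k/N$ when $\kappa<1/2$ in the adaptive case, and when $\kappa<\kappa^*$ in the scheduled case.

**Adaptive lower bound.** Fake slot $n$ with probability $\epsilon_n=1-\min_m\alpha_m/p_{n,m}\le C|z_{n-1}|$, drawing its value from $(\alpha-(1-\epsilon_n)p_n)/\epsilon_n$. The ratings are then independent with law $\alpha$, whatever $\gamma$ is. Lemma 1 with $\lambda=1$ shows that the expected number of fakes is $O(\sqrt N)$. If $\kappa>1/2$, stopping the attack at the budget changes this law by $o(1)$ in total variation. No estimator can then distinguish $\gamma_0$ from $\gamma_1$.

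**Scheduled lower bound.** Let $\kappa>\kappa^*$. Put $\gamma^0=\gamma_0$. Choose $\gamma^1\in(\gamma_0,\gamma_1]$ so close to $\gamma_0$ that $\nu'=b(1-\gamma^1)$ satisfies $\kappa>(2-2\nu')/(3-2\nu')$. We make the hypotheses $\gamma=\gamma^j$, $j\in\{0,1\}$, indistinguishable.

Let $\ell=\ln N$. Fill the first $n_0=\lfloor k/2\rfloor$ slots with independent fakes of law $\alpha$. Make each later slot fake, independently, with probability
$$\epsilon_n=\ell^6n_0^{-1/2}(n_0/n)^{\nu'}=o(1).$$
The choice of $\nu'$ gives $\sum\epsilon_n=o(k)$, so the budget holds with probability $1-o(1)$. Put $\gamma^i_n=(1-\epsilon_n)\gamma^i$. Split $(n_0,N]$ into $O(\ell^3)$ blocks, where a block starting at $s$ has length $\lceil s/\ell^2\rceil$ and the last is cut at $N$.

Define sum-zero processes $X^0,X^1$, starting from zero at time $n_0$, and let $D=z-X^0-X^1$. Within blocks,
$$X^i_n=(1-a_n+a_n\gamma_n^i)X^i_{n-1}.$$
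Just before a block starting at $s$, draw an independent centered Gaussian vector $\zeta$ on the sum-zero space, with covariance $\ell^2/s$ times the identity. Under hypothesis $j$, add $\zeta$ to $X^{1-j}$ and add $D-\zeta$ to $X^j$. This resets $D$ to zero.

Under hypothesis $j$, draw the value of a fake in slot $n$ from
$$\alpha+(\gamma_n^{1-j}-\gamma_n^j)X^{1-j}_{n-1}/\epsilon_n, \tag{10}$$
or from $\alpha$ if (10) is not a probability vector. The process $X^{1-j}$ depends only on the Gaussian vectors, so the whole attack can be drawn in advance.

For the analysis, stop when a jump of $X^0$ or $X^1$ exceeds $2\ell^2/\sqrt s$. Until then, (2) and $\nu'<1/2$ give $|X^i_{n-1}|\le C\epsilon_n/\ell$. So (10) is a probability vector, and $R_n$ has conditional law
$$q^j_n=\alpha+\gamma_n^0X^0_{n-1}+\gamma_n^1X^1_{n-1}+\gamma_n^jD_{n-1},$$
whose entries are bounded below. Within a block,
$$D_n=(1-a_n+a_n\gamma^j_n)D_{n-1}+a_n(e_{R_n}-q_n^j).$$
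Counting $D$ as zero after stopping, we get $\mathbb E|D_n|^2\le C/(n\ell^2)$. Before the first reset, $\mathbb E|D|^2\le C/n_0$. Chebyshev's inequality and Gaussian tails now show that stopping has probability $o(1)$ under each hypothesis.

Reveal the jumps of $X^0$ along with the ratings. These determine $X^0$, $X^1$ and $D$ in the same way under both hypotheses. A jump is Gaussian with mean $D$ under hypothesis 0 and mean zero under hypothesis 1. By the chain rule, the Kullback–Leibler divergence between the stopped laws is at most
$$\sum_{\text{blocks}}\frac{s\,\mathbb E|D|^2}{2\ell^2}+C\sum_n\mathbb E|D_{n-1}|^2=O(1/\ell).$$
By Pinsker's inequality, the two laws of the ratings are at total variation distance $o(1)$. Hence $\mathcal R_N^{\rm sch}\ge(\gamma^1-\gamma^0)^2/4-o(1)$. ∎

### Proof of Theorem 3

Put $\varrho(s,\alpha')=s+(1-s)\alpha'_{\tilde m}$. The log-likelihood at $(s,\alpha')$, minus its value at the truth, is
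$$(k-1)\ln\frac{\varrho(s,\alpha')}{\varrho(\gamma,\alpha)}+\Lambda(s,\alpha'), \tag{11}$$
where $\Lambda$ is the log-likelihood ratio of the honest slots.

First, $\sup\Lambda=O_{\mathbb P}(\ln N)$. Indeed, each rating probability is linear, with nonnegative coefficients, in the probability vector $(s,(1-s)\alpha')\in\mathbb R^{M+1}$. Round its entries up to multiples of $1/N$ and renormalize. This lowers $\Lambda$ by at most $M+1$ and leaves at most $(N+1)^{M+1}$ candidates. Each has $\mathbb Ee^\Lambda\le1$, so a union bound applies.

Second, (3) gives $|f_n|\le C(k/n)^\nu$ for $n\ge k$. With Lemma 1, this yields $\sum_{n>k}|z_{n-1}|^2\le Ck+O_{\mathbb P}(\ln N)$. For small fixed $h>0$,
$$\Lambda(\gamma+h,\alpha)\ge h\sum_{n>k}\frac{z_{n-1,R_n}}{p_{n,R_n}}-Ch^2\sum_{n>k}|z_{n-1}|^2\ge-Ch^2k-o_{\mathbb P}(k),$$
since the first sum is a martingale with variance $O(k)$. At this parameter, the first term of (11) is at least $hk/C$. Choosing $h$ small shows that the maximum of (11) exceeds a fixed positive multiple of $k$, with probability tending to one. As $\sup\Lambda=o_{\mathbb P}(k)$, there is $\delta>0$ such that, with probability tending to one,
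$$\varrho(\hat\gamma_{\rm ML},\hat\alpha_{\rm ML})\ge\varrho(\gamma,\alpha)+2\delta. \tag{12}$$

Third, $N^{-1}\sum|z_n|\to0$ and the empirical rating frequencies tend to $\alpha$, both in probability. Using $\ln u\le2(\sqrt u-1)$, we obtain, uniformly in $(s,\alpha')$,
$$\frac{\Lambda(s,\alpha')}N\le-\sum_m\Big(\sqrt{\alpha_m}-\sqrt{s\alpha_m+(1-s)\alpha'_m}\Big)^2+o_{\mathbb P}(1).$$
At the maximizer, (11) is nonnegative, so $\Lambda\ge-Ck=-o(N)$. Thus $(1-\hat\gamma_{\rm ML})(\hat\alpha_{\rm ML}-\alpha)\to0$ in probability. Inequality (12) becomes $(\hat\gamma_{\rm ML}-\gamma)(1-\alpha_{\tilde m})\ge2\delta-o_{\mathbb P}(1)$, which proves the claim. ∎

### Proof of Theorem 4

We have $t\asymp T$, $t\le T$, $1\le n_1\le T$ and $I/d\le\ln(N/n_1)\le I$. For large $N$, it follows that $H\le t_1\le t_2\le N$ and $S=I+O(\sqrt I)$. Since $T\le k^2$, the vectors $E_1$, $E_2$ and $x_t$ are $O_L(k/T)$.

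**Step 1: Branch 1.** By (4), the ratio in Branch 1 differs from $2^{-\nu}$ by at most $|E_2-E_1|\,T/(Ik)$. The clipped estimate is a Lipschitz function of this ratio. Branch 1 therefore contributes $O(I^{-2})$ to the risk.

**Step 2: in Branch 2, the attack is small.** Let $\mathcal G$ be the event that Branch 2 is used and
$$|E_1|+|x_t|\le\frac{Ik}T,\qquad |x_N|+\sum_{t_1<n\le N}\frac{|x_{n-1}|}n\le\frac1{2I}.$$
The left side of the second inequality is $O_L(H^{-1/2})$. By Markov's inequality, Branch 2 is used outside $\mathcal G$ with probability $O(I^{-2})$.

On $\mathcal G$, (4) gives $|f_t|\le CIk/T$. Let $\mu=\min\{\nu,1\}\le\mu_0$. We claim that on $\mathcal G$, for $n_1\le n\le N$,
$$|f_n|+\frac1n\sum_{n/2<i\le n}\iota_i\le CI\,\frac kT\Big(\frac Tn\Big)^{\mu}\le CI\Big(\frac{n_1}n\Big)^{1/2}. \tag{13}$$
For $n\ge t$, the first inequality follows from the budget and the bound
$$|f_n|\le\Pi_{t,n}|f_t|+Ck\,n^{-\nu}\max_{t\le i\le n}i^{\nu-1}.$$
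The case $n<t$ arises only if $g\ge1$. There the left side of (13) is at most $CW_n$. If $\nu\ge1$, then $W_n\le k/n$. If $\nu<1$, then (3) gives $W_n\le(t/n)^\nu W_t\le C(t/n)^\nu|f_t|$. The second inequality of (13) follows from $k/T\le(n_1/T)^\mu$ and $\mu>1/2$.

Put $\epsilon_n=\iota_n+|z_{n-1}|$, which is predictable and at most $3$. Sum (13) over dyadic ranges and use $IH^{-1/2}=o(1/I)$. On $\mathcal G$, for large $N$, we obtain
$$|z_N|\le1/I,\qquad\sum_{t_1<n\le N}\epsilon_n/n\le1/I. \tag{14}$$

**Step 3: the ideal statistic.** Let $y_n=\mathsf P\beta_n$. It satisfies the recursion of Lemma 1 with $\zeta_n=\mathsf P\xi_n$, where $\lambda_n=\lambda$ at honest slots and $\lambda_n=1$ at fake slots. The process $x_n$ satisfies it with $\zeta_n=\xi_n$ and $\lambda_n=\lambda$. Take $X=y$ for slots in $(t_1,t_2]$ and $X=x$ for slots in $(t_2,N]$, and write $Y_n=\|X_{n-1}\|_\alpha^2=O_L(1/n)$.

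Let $\tau$ be the largest $n\in[t_1,N]$ with $\sum_{t_1<i\le n}\epsilon_i/i\le1/I$. The event $\{\tau\ge n\}$ is predictable, and $\tau=N$ on $\mathcal G$. Define
$$V=\sum_{t_1<n\le\tau}Y_n,\qquad Q=\sum_{t_1<n\le\tau}2na_n(1-\lambda_na_n)\langle X_{n-1},\zeta_n\rangle_\alpha .$$
Then $Q$ is a martingale sum, and $Q=O_L(\sqrt I)$. By the Cauchy–Schwarz inequality,
$$\sum_{t_1<n\le\tau}\epsilon_nY_n\le\Big(\frac3I\Big)^{1/2}\Big(\sum_{t_1<n\le N}nY_n^2\Big)^{1/2}=O_L(1). \tag{15}$$

Now sum (6) over each of the two windows, up to $\tau$. By (15), replacing $\lambda_n$ by $\lambda$ in its first term costs $O_L(1)$. Replacing $na_n^2\|\zeta_n\|_\alpha^2$ by its conditional mean also costs $O_L(1)$, since the differences are martingale increments of size $O(1/n)$. By (5), this mean is $b^2g/n$ or $b^2d/n$, up to $O(\epsilon_n/n+n^{-2})$.

The boundary terms $n\|X_n\|_\alpha^2$ are nonnegative, and are $O_L(1)$ at deterministic times. Dropping the terminal ones and taking expectations gives $(2\nu-1)\mathbb EV\le b^2S+O(1)$. On $\mathcal G$, all boundary times are deterministic, so there
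$$(2\nu-1)V=b^2S+Q+O_L(1). \tag{16}$$
Put $v_0=b^2/(2\nu-1)$. By (5) and (15),
$$\mathbb EQ^2\le4b^2\,\mathbb EV+O(1)\le4b^2v_0S+O(1). \tag{17}$$

**Step 4: replacing $\alpha$ by $\beta_N$.** We work on $\mathcal G$. In the first window, the vector used by $\hat V$ is
$$y_{n-1}-\frac{\beta_{n-1}(G)}{\beta_N(G)}\,y_N=y_{n-1}+O_L(N^{-1/2}).$$
If the second window is nonempty, then $T=k^2$. For large $N$, (13) then gives $|f_n|\le n^{-1/2}(t_2/n)^{\mu-1/2}$ for $n\ge t_2$. The vector used there is
$$x_{n-1}+f_{n-1}-z_N=x_{n-1}+O_L\big(n^{-1/2}(t_2/n)^{\mu-1/2}+N^{-1/2}\big).$$
These perturbations change the sum of squares by $O_L(1)$. By (14), replacing the weights $1/\alpha_m$ by $1/\beta_{N,m}$ multiplies a quantity of size $O_L(I)$ by $1+O(1/I)$. Hence $\hat V=V+O_L(1)$ on $\mathcal G$.

**Step 5: the error.** Branch 2 outputs $\Phi(\hat V/S)$, where $\Phi(v)$ is $1-\frac1{2b}-\frac b{2v}$ clipped to $[\gamma_0,\gamma_1]$. We have $\Phi(v_0)=\gamma$, and for all $v\ge0$,
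$$|\Phi(v)-\gamma|\le\frac b{2v_0^2}|v-v_0|+C|v-v_0|^2 .$$
By (16) and Step 4, $\hat V/S-v_0=(Q+O_L(1))/((2\nu-1)S)$ on $\mathcal G$. The quadratic term is thus $O_L(1/I)$. Using (17),
$$\mathbb E\big[(\hat\gamma-\gamma)^2\mathbf 1_{\mathcal G}\big]\le(1+o(1))\,\frac{b^2}{4v_0^4}\cdot\frac{4b^2v_0S}{(2\nu-1)^2S^2}=(1+o(1))\,\frac{2\nu-1}{b^2I}.$$
Adding the $O(I^{-2})$ contributions of Steps 1 and 2 completes the proof. ∎
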